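# Significance clustering at the detection boundary, for every covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural test for the presence of two clusters maximizes a measure of separation over all partitions of the sample. We study the maximal U-statistic $B_n$ of Valk and Cybis, and the closely related 2-means index, when the dimension is arbitrary and the covariance is unknown. Calibrated by random rotations of the sample, the test controls its level under every Gaussian law. We prove that it also attains the sharp minimax boundary for detecting a balanced Gaussian mixture, simultaneously for all covariance matrices. The boundary is explicit in terms of the largest variance of the mixture. Above it, the test is consistent and the selected partition is correlated with the true one. Below it, no test is uniformly consistent, even if the covariance is known. The proof compares two spin glass ground states, for a mixture and for the Gaussian law with the same covariance, and shows that the first is strictly larger.

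## 1 Introduction

Every sample has a best split into two groups, and in high dimension the best split of pure noise can look convincing. Significance clustering asks whether the split is better than a single cluster would have produced. The question is hardest for high dimension low sample size (HDLSS) data, whose covariance cannot be estimated accurately.

Valk and Cybis (2018), building on Cybis, Valk and Lopes (2018), measure a split by a U-statistic $B_n$ that contrasts distances between and within groups. They maximize its standardized value over all $2^{n-1}-1$ partitions and calibrate the maximum as if the terms were independent normal variables. Their algorithm Uclust then returns the significant partition with the largest $B_n$. Their simulations show high power, but also type I error rates as large as 0.70 at nominal level 0.05. This raises two questions. Can the maximal $B_n$ be calibrated without knowing the covariance? And how weak a cluster structure can it then detect?

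The main competitor, SigClust (Liu et al., 2008; Kimes et al., 2017), compares the 2-means index with its law under a fitted Gaussian. Chakravarti, Balakrishnan and Wasserman (2019) determine its power in fixed dimension. For other statistics, Verzelen and Arias-Castro (2017) obtain detection rates up to constants. Banks et al. (2018) locate the threshold for two clusters under known spherical noise. There it is attained by the largest sample eigenvalue, which cannot distinguish two clusters from one elongated cluster. Their analysis of exhaustive search uses a union bound and stops short of the threshold.

We answer both questions for Gaussian clusters. The calibration is a rotation test (Langsrud, 2005; Perry and Owen, 2010), and its validity is immediate. Our main result is that its power is optimal, with the exact constant, for every covariance and in every dimension. Rotations preserve all sample eigenvalues, so the test gains nothing from the extra variance that clusters create. It must detect their shape, and we show that it does so as soon as that variance becomes visible.

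The maximal $B_n$ is the ground state energy of a spin glass of Hopfield type. Variational formulas for such models were found by Camilli, Contucci and Mingione (2026), Ali et al. (2026) and OpenAI (2026). We need strict inequalities between such limits, uniformly in the spectrum. For the Sherrington–Kirkpatrick (SK) model, Toulouse (1980) and Javanmard, Montanari and Ricci-Tersenghi (2016) predicted that the ground state responds to a signal at the spectral threshold; see Pei (2026) for rigorous work. Theorem 3 below is a counterpart for arbitrary covariance. Theorem 4, which separates a mixture from a Gaussian with the same covariance, has no precedent that we know of. The proofs rely on free energy bounds of Mourrat (2023), Chen and Mourrat (2025) and Chen, Issa and Mourrat (2026), and on inequalities of Lopatto (2026). Each is stated before it is used.

Section 2.1 defines the test, Section 2.2 states the main results, and Section 2.3 gives the two comparisons behind them. Section 3 draws consequences for existing methods. All proofs are in the supplementary material that follows it.

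## 2 Methods

### 2.1 The U-statistic and its calibration

Let $X$ be the $n\times L$ matrix with rows $X_1,\dots,X_n$. Consider a partition into groups of sizes $n_1,n_2\ge2$. Let $U^{(1)}$, $U^{(2)}$ and $U^{(1,2)}$ be the averages of $|X_i-X_j|^2$ over distinct pairs within the first group, within the second, and across the two. Then

$$B_n=\frac{n_1n_2}{n(n-1)}\big(2U^{(1,2)}-U^{(1)}-U^{(2)}\big).$$

For $n_1=1$ we use the extension $B_n=n^{-1}(U^{(1,2)}-U^{(2)})$ of Valk and Cybis, and symmetrically for $n_2=1$. Let $T_n(X)$ be the maximum of $B_n$ over all partitions.

Let $O$ be uniformly distributed on the $n\times n$ orthogonal matrices with $O\mathbf 1=\mathbf 1$, independently of $X$. The sample $OX$ has the same sample mean and covariance as $X$. The p-value is

$$\hat p=\mathbb P\big(T_n(OX)\ge T_n(X)\mid X\big).$$

It has no tuning parameter and can be evaluated by simulation.

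To each partition we attach its *contrast*. This is the unit vector $v$ equal to $\sqrt{n_2/(nn_1)}$ on the first group and $-\sqrt{n_1/(nn_2)}$ on the second. The set of contrasts is denoted $\mathcal C_n$.

### 2.2 The detection boundary

The alternative is the mixture

$$X_i=\mu_0+y_i\mu+\Sigma^{1/2}Z_i, \tag{1}$$

where the $y_i$ are fair signs, the $Z_i$ are standard Gaussian vectors, and all are independent. Its covariance is $\Omega=\Sigma+\mu\mu^\top$, and its largest variance is the operator norm $\|\Omega\|$.

Let $\lambda_1\ge\dots\ge\lambda_L>0$ be the eigenvalues of $\Sigma$. Define $\kappa_n(\Sigma)$ as the unique $\kappa>\lambda_1$ with

$$\sum_{i=1}^L\frac{\lambda_i^2}{(\kappa-\lambda_i)^2}=n. \tag{2}$$

In random matrix theory, this is the size at which an added population eigenvalue produces an outlying sample eigenvalue (Baik, Ben Arous and Péché, 2005; El Karoui, 2007). In all limits $n\to\infty$, and $L,\mu_0,\mu,\Sigma$ may depend on $n$ in any way.

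**Theorem 1.**

(a) *If the rows of $X$ are i.i.d. Gaussian, with any mean and covariance, then $\mathbb P(\hat p\le\alpha)\le\alpha$ for every $\alpha$.*

(b) *For every $\delta>0$ there is $c>0$ with the following property. Suppose that $X$ follows (1) and*

$$\|\Omega\|\ge(1+\delta)\,\kappa_n(\Sigma).$$

*Then, with probability tending to one,*

$$T_n(X)\ge T_n(OX)+c\,\|\Omega\|,$$

*and the contrast $\hat v$ of every partition maximizing $B_n$ satisfies $|\hat v\cdot y|\ge c\sqrt n$. In particular, $\hat p\to0$ in probability.*

Since the sequence of parameters is arbitrary, the convergence is uniform. The boundary cannot be lowered for any $\Sigma$.

**Theorem 2.** *Fix $n$, $L$, $\Sigma$ and $\delta\in(0,1)$. Any test of level $\alpha$ under $N(0,\Sigma)$, even one that depends on $\Sigma$, has power at most $\alpha^{1/2}\delta^{-1/4}$ against some mixture (1) with $\|\Omega\|\ge(1-\delta)\kappa_n(\Sigma)$.*

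Both theorems are proved in Section S1. Take a level that tends to zero slowly. The worst-case power of our test then tends to one above the boundary, and that of every test tends to zero below it.

### 2.3 Two comparisons for the best split

Let $Z$ be an $n\times L$ standard Gaussian matrix. For a set $A$ of unit vectors in $\mathbb R^n$ and $\nu\in\mathbb R^L$, put

$$W_n(A,\Sigma,\nu)=\mathbb E\max_{v\in A}\big|n^{-1/2}\Sigma^{1/2}Z^\top v+\nu\big|^2-\frac{\operatorname{tr}\Sigma}{n},\qquad W_n(\Sigma)=W_n(\mathcal C_n,\Sigma,0).$$

We call a sequence $(\Sigma,\nu)$ *bounded* if $\|\Sigma\|$, $\operatorname{tr}\Sigma^2/n$ and $|\nu|$ are bounded. The matrix $\Sigma\oplus1$ has one additional independent coordinate of variance one.

The first comparison says that the best split of Gaussian data improves as soon as one variance exceeds $\kappa_n$.

**Theorem 3.** *For every $\kappa<1$ there is $c_1>0$ such that, whenever $\kappa_n(\Sigma)\le\kappa$,*

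$$\liminf\,\big[W_n(\Sigma\oplus1)-W_n(\Sigma)\big]\ge c_1.$$

The second says that, at the same cost, a split can align more closely with a sign vector than with a Gaussian vector. For a standard Gaussian vector $g_n\in\mathbb R^n$, let

$$A_n(m)=\{v\in\mathcal C_n:\ v\cdot g_n\ge m\sqrt n\},$$

$$S_n(m,\eta)=\Big\{\sigma/\sqrt n:\ \sigma\in\{\pm1\}^n,\ \big|n^{-1}\textstyle\sum_i\sigma_i-m\big|\le\eta\Big\}.$$

**Theorem 4.** *For every $m_0>0$ there is $\tau>0$ such that the following holds for almost every sequence $(g_n)$. If $m>\sqrt{2/\pi}$, then $A_n(m)$ is eventually empty. If $m_0\le m<\sqrt{2/\pi}$, then $m'=(1+\tau)m<1$ and, for every $\eta>0$ and every bounded $(\Sigma,\nu)$,*

$$\limsup\,\big[W_n(A_n(m),\Sigma,\nu)-W_n(S_n(m',\eta),\Sigma,\nu)\big]\le0.$$

Theorem 4 is proved in Section S4, and Theorem 3 in Sections S5 and S6.

## 3 Applications

### 3.1 Explicit boundaries

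For $\Sigma=I$ we have $\kappa_n=1+\sqrt{L/n}$. If $L/n$ is bounded below, the boundary is therefore $n|\mu|^4=L$. This is the threshold for known spherical noise, reached here by a test that is valid for every covariance.

If $\operatorname{tr}\Sigma^2/(n\|\Sigma\|^2)\to\infty$, as for HDLSS data without dominant directions, then $\kappa_n\sim(\operatorname{tr}\Sigma^2/n)^{1/2}$. The test is consistent once $n|\mu|^4\ge(1+\delta)\operatorname{tr}\Sigma^2$, whatever the direction of $\mu$.

### 3.2 The 2-means index

The between-group sum of squares of a partition is $|X^\top v|^2$, and rotations preserve the total sum of squares. Our proof works with $\max_v|X^\top v|^2$ directly. Hence the cluster index of SigClust, calibrated by rotations, has the same level and power guarantees. Above the boundary, the exact 2-means partition is also correlated with the truth.

### 3.3 The independence calibration

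Let $\Sigma=I$, $\mu=0$ and $L/n\to\ell\in(0,\infty)$. We show at the end of Section S6 that the largest $B_n$, standardized by its exact null variance, exceeds $(1.078+0.450\,\ell^{-1/2})\sqrt n$ with probability tending to one. Both critical values of Valk and Cybis are $(1+o(1))\sqrt{2n\log2}$, and $\sqrt{2\log 2}<1.178$. With this standardization, their size therefore tends to one whenever $\ell\le20$. This accords with the loss of size control in their Table 1.

### 3.4 Scope

The results concern one split, Gaussian clusters and equal mixing weights. They do not give error control at the lower, data-dependent nodes of a dendrogram. Theorem 2 is a worst-case statement, so particular directions $\mu$ may be detectable below the boundary. Theorem 1(a) remains true if a heuristic search replaces the exact maximum, but Theorem 1(b) needs a near-maximal partition.

# Supplementary material

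Throughout, $K$ denotes a constant that may change from line to line.

## S1 Proofs of Theorems 1 and 2

We use two standard estimates for bounded $(\Sigma,\nu)$.

First, the maximum in $W_n(A,\Sigma,\nu)$ is $Kn^{-1/2}$-Lipschitz in $Z$ on the convex set $\{\|Z\Sigma\|\le K\sqrt n\}$, whose complement has probability at most $e^{-n}$. For fixed $\varepsilon\in(0,1)$ and large $n$, Gaussian concentration gives

$$\mathbb P\big(|\max-\mathbb E\max|>\varepsilon\big)\le Ke^{-n\varepsilon^2/K}, \tag{3}$$

uniformly in $A$.

Second, in model (1) with $\mu_0=0$ and $(\Sigma,\mu)$ bounded, let $J=n^{-1}(XX^\top-(\operatorname{tr}\Sigma)I)$. Bernstein's inequality, combined with a net for the operator norm, gives

$$\|J\|=O_P(1),\qquad \max_{i,j}|J_{ij}|=o_P(1). \tag{4}$$

The same is true when $y$ is replaced by a standard Gaussian vector.

**Proof of Theorem 1.** Under a Gaussian law, $X$ is invariant in distribution under the group from which $O$ is drawn. This proves (a).

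For (b), translate and rescale so that $\mu_0=0$ and $\|\Omega\|=1$. Then $|\mu|\le1$ and $\kappa_n(\Sigma)\le1/(1+\delta)$. By (2), $\operatorname{tr}\Sigma^2\le n$. It suffices to prove the claim along a further subsequence of any subsequence.

*Step 1: reduction to a quadratic form.* For $n_1,n_2\ge2$, expanding the squares gives

$$B_n=\frac2{n-1}\Big(|X^\top v|^2-\frac{n_2U^{(1)}+n_1U^{(2)}}{2n}\Big).$$

By (4), all squared distances equal $2\operatorname{tr}\Sigma+o_P(n)$, uniformly. Thus $B_n=2v^\top Jv+o_P(1)$, uniformly over partitions. This includes partitions with a singleton, for which both sides are $o_P(1)$.

*Step 2: the rotated sample.* The matrix $OZ$ is standard Gaussian and independent of $Oy$. The vector $Oy$ can be coupled to a standard Gaussian vector $g_n$ with $|Oy-g_n|=O_P(1)$. Replacing $Oy$ by $g_n$ changes $J$ by $o_P(1)$ in operator norm, and it produces a sample from $N(0,\Omega)$. Hence

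$$T_n(OX)=2W_n(\Omega)+o_P(1). \tag{5}$$

The eigenvalues of $\Omega$ dominate $1,\lambda_2,\dots,\lambda_L$, and the two traces differ by $O(1)$. Lemma 1 below lets us restore the coordinate of variance $\lambda_1$. Theorem 3 then gives

$$W_n(\Omega)\ge W_n(\Sigma\oplus1)-o(1)\ge W_n(\Sigma)+c_1-o(1). \tag{6}$$

*Step 3: increasing the overlap.* Fix a sequence $(g_n)$ for which Theorem 4 holds, and conditionally on which the maximum for the sample $g_n\mu^\top+Z\Sigma^{1/2}$ is $W_n(\Omega)+o_P(1)$. By (3), almost every sequence qualifies.

For $|s|\le2$, the derivative in $s$ of $|n^{-1/2}\Sigma^{1/2}Z^\top v+s\mu|^2$ is at most $2n^{-1/2}|Z\Sigma^{1/2}\mu|+4$ in absolute value. This bound has mean at most 6, and is at most 7 with high probability.

Take a small rational $\eta>0$. By the symmetry $v\mapsto-v$, we may restrict to $v\cdot g_n\ge0$. Rounding $v\cdot g_n/\sqrt n$ down to a multiple of $\eta$ gives

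$$W_n(\Omega)\le\max_{m\in\eta\mathbb Z,\ 0\le m<\sqrt{2/\pi}}W_n(A_n(m),\Sigma,m\mu)+7\eta+o(1).$$

Pass to a subsequence along which the maximizing $m$ is constant, and set $h(s)=W_n(A_n(m),\Sigma,s\mu)$. This function is convex and 6-Lipschitz on $[0,1]$, and $h(0)\le W_n(\Sigma)$. If $\eta<c_1/15$, then (6) gives $h(m)-h(0)\ge c_1/2$ for large $n$. So $m\ge m_0:=c_1/12$.

Take $\tau$ and $m'$ from Theorem 4. Convexity gives $h(m')\ge h(m)+\tau c_1/2$. Therefore

$$W_n(S_n(m',\eta),\Sigma,m'\mu)\ge W_n(\Omega)+\tau c_1/2-7\eta-o(1). \tag{7}$$

*Step 4: the mixture.* The matrix $\operatorname{diag}(y)Z$ is standard Gaussian and independent of $y$. Let $\hat s$ attain the maximum on the left of (7) for this matrix, and put $x=\operatorname{diag}(y)\hat s$. Then $|x\cdot y/\sqrt n-m'|\le\eta$, so

$$x^\top Jx\ge W_n(\Omega)+\tau c_1/2-14\eta-o_P(1).$$

The signs of $x$ are independent and fair, so $x$ is within $o_P(1)$ of a contrast. Choose $\eta<\tau c_1/56$. Then (4), (5) and Step 1 give the first claim.

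Finally, $v^\top Jv\le W_n(\Sigma)+7|v\cdot y|/\sqrt n+o_P(1)$, uniformly over contrasts. Together with (6), this gives the second claim. ∎

**Proof of Theorem 2.** Work in an eigenbasis of $\Sigma$, write $\kappa=\kappa_n(\Sigma)$, and take $\mu_0=0$. Choose independent fair signs in

$$\mu_i=\pm\lambda_i\sqrt{\frac{1-\delta}{n(\kappa-\lambda_i)}},\qquad 1\le i\le L.$$

By (2), $\mu^\top(\kappa I-\Sigma)^{-1}\mu=1-\delta$. If $\|\Omega\|<(1-\delta)\kappa$, we would have $\mu\mu^\top\prec(1-\delta)(\kappa I-\Sigma)$, which contradicts this identity. So every such $\mu$ is admissible.

Also $\sum_i\mu_i^4/\lambda_i^2=(1-\delta)^2/n$. Let $\mathcal L$ be the likelihood ratio averaged over $\mu$ and $y$, and let primes denote independent copies. Then

$$\mathbb E_0\mathcal L^2=\mathbb E\,e^{(y\cdot y')\,\mu^\top\Sigma^{-1}\mu'}\le\mathbb E\,e^{(1-\delta)^2(y\cdot y')^2/(2n)}\le\big(1-(1-\delta)^2\big)^{-1/2}\le\delta^{-1/2}.$$

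By Cauchy–Schwarz, the average power is at most $\alpha^{1/2}\delta^{-1/4}$. ∎

## S2 Reduction to finitely many eigenvalues

A *block covariance* has fixed eigenvalues $\epsilon_1,\dots,\epsilon_d>0$ with multiplicities $L_j=\ell_jn+O(1)$, where the $\ell_j$ are positive rationals. In this section $(\Sigma,\nu)$ is bounded, and all estimates are uniform over sets $A$ with $|A|\le2^n$.

**Lemma 1.** *Append $k$ centered coordinates whose variances do not exceed that of some existing coordinate. The change in $W_n$ tends to zero as $n\to\infty$ and $k/n\to0$.*

*Proof.* The trace term changes by $O(k/n)$, and the maximum can only increase. For the upper bound, we may give the new coordinates the variance $\epsilon$ of the existing one. Let $\nu_1$ be its entry of $\nu$, and let $\tilde Z$ hold these $k+1$ columns. Their contribution is at most

$$\max_{|h|=1}\big(\sqrt{\epsilon/n}\;v\cdot\tilde Zh+|\nu_1|\big)^2.$$

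For each fixed $h$, the resulting problem has the law of the original one. Apply (3) on an $\varepsilon$-net of size $(3/\varepsilon)^{k+1}$. ∎

**Lemma 2.** *Let $\varepsilon>0$. Along a subsequence there are a block covariance $\Sigma'$, bounded vectors $\nu'$ and numbers $c_n$ independent of $A$ such that*

$$|W_n(A,\Sigma,\nu)-W_n(A,\Sigma',\nu')-c_n|\le\varepsilon.$$

*If $\nu=0$, then $\nu'=0$ and $c_n=0$, and the bound also holds for $\Sigma\oplus1$ and $\Sigma'\oplus1$. If $\kappa_n(\Sigma)\le\kappa<\kappa'$, we can arrange that $\kappa_n(\Sigma')\le\kappa'$.*

*Proof.* Diagonalize $\Sigma$ and fix a small $\eta$. We make three changes.

(i) Set $\nu_i=0$ wherever $\lambda_i<\eta$. This changes $W_n$ by a constant plus $O(\sqrt\eta)$. Then replace these coordinates by $\lceil\eta^{-2}\sum_{\lambda_i<\eta}\lambda_i^2\rceil$ coordinates of variance $\eta$.

We bound the error by Lindeberg's method, as in Carmona and Hu (2006). Replace the maximum by $(\beta n)^{-1}\log\sum_v\exp(\beta n\,\cdot)$, at a cost of at most $\beta^{-1}\log2$. A coordinate of variance $\lambda$ adds $Y(v)=\beta\lambda((z\cdot v)^2-1)$ to the exponent. Exchange it for the centered Gaussian process with the same covariance, $2\beta^2\lambda^2(v\cdot v')^2$.

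Let $\langle\cdot\rangle$ be the Gibbs average formed from the other terms. The third derivative of $s\mapsto\log\langle e^{sY}\rangle$ is at most $8\langle|Y|^3e^{sY}\rangle\langle e^{-sY}\rangle$ in absolute value. For $0\le s\le1$ and small $\beta\lambda$, this has mean $O(\beta^3\lambda^3)$ for either process. The total error is $O(\beta^{-1}+\beta^2\eta)$, which is $O(\eta^{1/3})$ for $\beta=\eta^{-1/3}$. The old and new coordinates lead to the same Gaussian process, up to a negligible rounding error.

(ii) Now $L=O(n/\eta^2)$. Round the eigenvalues up to powers of $1+\eta^3$. Since $\mathbb E\|Z\|^2=O(n/\eta^2)$, this costs $O(\eta)$.

(iii) Pass to a subsequence along which the set of eigenvalues is fixed and their proportions converge. By Lemma 1, we may increase each proportion slightly to a positive rational.

For the last claim, $n^{-1}\sum_i\lambda_i^2/(\kappa'-\lambda_i)^2\le(\kappa/\kappa')^2<1$ before these changes. The function $(\kappa'-\lambda)^{-2}$ is bounded and Lipschitz on $[0,(\kappa+\kappa')/2]$. So the three changes alter this sum by an arbitrarily small amount. ∎

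For a block covariance, let $Z_j$ be the columns of $Z$ in block $j$, and let $z$ be an independent standard Gaussian vector. For $s\ge0$ and $r\in[0,\infty)^d$, define

$$E_n(A;s,r)=n^{-1/2}\,\mathbb E\max_{v\in A}\Big\{\sqrt s\,z\cdot v+\sum_jr_j\sqrt{\epsilon_j}\,|Z_j^\top v|\Big\}.$$

In each block, split off the coordinate along the component $\nu_j$ of $\nu$, and linearize the squares by $x^2=\max_c(2cx-c^2)$. The optimizers lie in a fixed compact set with overwhelming probability. Concentration on a finite net then gives

$$W_n(A,\Sigma,\nu)=\max_{c,r}\Big\{2E_n\big(A;\textstyle\sum_jc_j^2\epsilon_j,r\big)+2\sum_jc_j|\nu_j|-|c|^2-|r|^2\Big\}-\sum_j\ell_j\epsilon_j+o(1), \tag{8}$$

with the maximum taken over that compact set. The expression in braces is Lipschitz in $(c,r)$, uniformly in $n$. If $\nu=0$, nothing needs to be split off and we take $c=0$.

## S3 Cascade transforms

### Definitions and cited results

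A *path* is a bounded, nondecreasing, right-continuous function $q:[0,1)\to[0,\infty)$. Write $q(1)=\sup q$, $\langle p,q\rangle=\int_0^1pq$ and $\iota(u)=1+u$.

Suppose that $q=q_l$ on $[u_l,u_{l+1})$, where $0=u_0<\dots<u_{k+1}=1$. Let $\omega=\sum_{l=0}^k\sqrt{q_l-q_{l-1}}\,z_l$, with $q_{-1}=0$ and independent standard Gaussian vectors $z_l$. For a function $Y_k$ of $\omega$, set

$$Y_{l-1}=u_l^{-1}\log\mathbb E_{z_l}e^{u_lY_l}\quad(l=k,\dots,1),\qquad\mathcal R_q[Y_k]=\mathbb EY_0.$$

The *cascade transform* of a finite measure $P$ on a unit sphere is

$$\Psi_n(q)=\frac1n\mathcal R_q\Big[\log\int e^{\sqrt n\,\omega\cdot x}dP(x)\Big]-\frac{q(1)}2.$$

The transform of a finite set is that of its counting measure. The function $\Psi_n$ is $\frac12$-Lipschitz in $L^1$, so it extends to all paths. It is differentiable, and $-2\nabla\Psi_n(q)$ is a path with values in $[0,1]$ (Chen and Mourrat, 2025).

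For a fixed step path, the transform of a sum of $O(n)$ measures is within $o(1)$ of the largest of their transforms. Indeed, each step with $u_l>0$ loses $O(\log n)$, and the last expectation loses $O(\sqrt{n\log n})$ by Gaussian concentration. We call this the *union rule*.

Now take measures $P^0,\dots,P^d$ on unit spheres, each of total mass between $1$ and $2^n$. Let

$$H=\sum_{j=1}^d\sqrt{n\theta_j}\,(x^0)^\top Z_jx^j,\qquad\xi(\mathbf p)=p^0\sum_{j=1}^d\theta_jp^j.$$

For paths $\mathbf q=(q^0,\dots,q^d)$, use common levels $u_l$ and independent fields $\omega^j$ to define

$$F_n(\mathbf q)=\frac1n\mathbb E\,\mathcal R_{\mathbf q}\Big[\log\int e^{H+\sqrt n\sum_j\omega^j\cdot x^j}\prod_jdP^j\Big]-\frac{\xi(\mathbf 1)+\sum_jq^j(1)}2.$$

This is again $\frac12$-Lipschitz in each path. Write $\Psi_n(\mathbf q)$ for the sum of the $d+1$ transforms. We use three results, translated to our sign and scaling.

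**(A)** Suppose that $\limsup\Psi_n(\mathbf q)\le S-\frac12\langle\mathbf p,\mathbf q\rangle$ for all $\mathbf q$, where the $p^j$ are paths with values in $[0,1]$. Then

$$\limsup F_n(\mathbf q)\le S-\tfrac12\langle\mathbf p,\mathbf q\rangle-\tfrac12\textstyle\int_0^1\xi(\mathbf p).$$

This is the Hamilton–Jacobi bound of Mourrat (2023, Theorem 3.4), applied along subsequences on which the transforms converge. It is combined with the comparison principle, since the right side is the solution with affine initial data (Chen and Xia, 2025).

**(B)** Let $n=ND$ with $D$ fixed. Suppose that each $P^j$ is a product of $N$ copies of a fixed measure on a unit sphere, scaled by $N^{-1/2}$, so that $\Psi_n=\Psi_D$. Then there are $\mathbf p,\mathbf q'$ with $\mathbf p=-2\nabla\Psi_D(\mathbf q')$ and $\mathbf q'=\mathbf q+\nabla\xi(\mathbf p)$ such that

$$\liminf F_n(\mathbf q)\ge\Psi_D(\mathbf q')+\tfrac12\langle\mathbf p,\mathbf q'-\mathbf q\rangle-\tfrac12\textstyle\int_0^1\xi(\mathbf p).$$

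This is the critical point representation for vector spins, in the case where $\xi$ depends only on block traces of the overlap matrix. Chen and Mourrat (2025, Theorem 1.2) prove it assuming that the free energy converges. Chen, Issa and Mourrat (2026, Theorems 6.1 and A.3) remove that assumption; see also Chen, Ho and Issa (2026).

**(C)** The transform of the uniform probability measure on a sphere of dimension $\ell n+O(1)$ converges to a concave function of $q$ (Chen and Mourrat, 2026, Lemma 2.9).

### The Parisi equation

Let $\zeta$ be nondecreasing with values in $[0,1]$. Let $\Phi$ solve

$$\Phi_s+\tfrac12(\Phi_{xx}+\zeta(s)\Phi_x^2)=0 \tag{9}$$

with terminal value $\log2\cosh x$, and let $dY=\zeta\Phi_x\,ds+dB$ with $Y_0=0$. Write $M=\Phi_x$ and $C=\Phi_{xx}>0$, both for the functions and for their values along $Y$. Then

$$dM=C\,dB,\qquad dC=-\zeta C^2ds+C_x\,dB.$$

Put $z=-C_x/(2C)$ and $Q=z_x-\zeta C$. Let $\mathbb E_*$ denote expectation under the law of $Y_s$ reweighted by $C^2$. Lopatto (2026, Propositions 3.1, 4.1 and 5.1, and identity (1.15)) proves the following where $\zeta>0$. These facts concern the equation alone and use no optimality of $\zeta$.

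* **(L1)** For $x\ge0$, we have $Q\ge0$ and $\zeta M\le z\le1$.
* **(L2)** The density of $Y_s$ is $e^{\zeta\Phi-V}$, with $V$ even and convex in $x$.
* **(L3)** On an interval where $\zeta$ is constant, $f=\frac12\frac d{ds}\log\mathbb EC^2$ satisfies $f=\mathbb E_*(2z^2-\zeta C)$ and $f'>f\,\mathbb E_*Q$.

By continuity, (L1) also holds where $\zeta=0$. Since $dC/dM=-2z$, it shows that $C$ is an even, concave, Lipschitz function of $M\in(-1,1)$. In particular,

$$\Phi_{xxx}\le0\ \text{ for }x\ge0,\qquad(1-|M|)\,C(s,0)\le C\le C(s,0). \tag{10}$$

Integration by parts gives $\mathbb E_*z_x=\mathbb E_*[z(4z-\zeta M+V_x)]$. By (L1) and (L2), this is at least $3\mathbb E_*z^2$. Hence $\mathbb E_*Q\ge f$, and (L3) yields

$$f\ge0\ \Longrightarrow\ f'>f^2. \tag{11}$$

### Three lemmas

**Lemma 3.** *Let transforms $\Psi_D$ converge pointwise to a concave function $\Psi$. Let $q_D-\iota$ be uniformly bounded paths, and let $p_D=-2\nabla\Psi_D(q_D)$. Along a subsequence, $(q_D,p_D)\to(q,p)$ in $L^2$, and*

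$$\Psi(q')\le\Psi(q)-\tfrac12\langle p,q'-q\rangle\quad\text{for all paths }q'.$$

*Proof.* Helly's theorem gives the subsequence. By density, we may take $q'$ Lipschitz. Its initial value and increments are then at most $K$ times those of $q_D$. So $h_D(t)=\Psi_D(q_D+t(q'-q_D))$ is defined on a fixed neighborhood of zero.

For step paths, $\Psi_D(q)+q(1)/2$ is convex in the square roots of the increments, since every step of $\mathcal R_q$ preserves convexity. Average these square roots at parameters $t+a$ and $t-a$. The resulting increments are $1+O(a^2)$ times those at $t$. The Lipschitz property therefore gives

$$h_D(t+a)+h_D(t-a)-2h_D(t)\ge-Ka^2$$

near zero, uniformly in $D$. This passes to general paths by approximation.

The limit $h$ of $h_D$ is both concave and semiconvex near zero. It is thus differentiable there, and $h_D'(0)\to h'(0)$. The claim is the inequality $h(1)\le h(0)+h'(0)$. ∎

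Let $\phi_q(h)=\mathcal R_q[\log2\cosh(h+\omega)]$, with scalar $\omega$. Let $\phi_q^*$ be its convex conjugate, and set $\Xi_m(q)=-\phi_q^*(m)-q(1)/2$. The function $\Xi_0$ is the transform of the whole cube.

The concavity in the next lemma is due to Chen, Issa and Mourrat (2026) for $m=0$, and to Boursier and Mourrat (2026) in general. We include a short proof based on the diagonal dominance argument of the former.

**Lemma 4.** *Let $|m|<1$. The function $\Xi_m$ is concave. If $\eta_D\to0$ slowly enough, the transform of $S_D(m,\eta_D)$ converges to $\Xi_m$.*

*Proof.* For a step path, $\phi_q$ is given by (9) with $\zeta=u_l$ on $[q_{l-1},q_l)$. Start the martingale $dM=C(s,M)\,dB$ at $m$, and put $\Gamma_l=\mathbb EM_{q_l}^2$. Differentiating the recursion gives

$$\partial_{q_l}\Xi_m=-\tfrac12(u_{l+1}-u_l)\Gamma_l.$$

For a one-dimensional martingale diffusion, the expectation of a convex function is convex in the starting point and increases with the diffusion coefficient (Hobson, 1998).

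At a time $s<q_k$, the derivative of $\Phi^*(s,x)$ in $q_k$ is a positive multiple of $\mathbb E[M_{q_k}^2\mid M_s=x]$, up to a constant. It is therefore convex in $x$. Since $\Phi^*_{xx}=1/C$, increasing $q_k$ lowers $C$ at earlier times. So $\partial_{q_k}\Gamma_l\le0$ for $l<k$. Here $k$ is any index.

Increasing all the $q_l$ by the same amount replaces the starting point $m$ by a random variable of mean $m$. This increases every $\Gamma_l$. The symmetric matrix $-\nabla^2\Xi_m$ thus has nonpositive off-diagonal entries and nonnegative row sums. It is positive semidefinite, which proves concavity.

For the limit, consider the slice of the cube with mean $m_1$. Inserting the factor $e^{h(\sum_i\sigma_i-Dm_1)}$ and summing over the whole cube shows that its transform is at most $\Xi_{m_1}$. The union rule gives the upper bound.

For the lower bound, choose $h$ with $\phi_q'(h)=m$. The cube weighted by $e^{h\sum_i\sigma_i}$ has transform $\phi_q(h)-q(1)/2$. By strict convexity of $\phi_q^*$, slices with $|m_1-m|>\eta$ contribute strictly less. So some slice in the window has transform at least $\Xi_m(q)-|h|\eta-o(1)$. A diagonal argument over a countable dense set of paths finishes the proof. ∎

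The next lemma controls unbalanced partitions.

**Lemma 5.** *The transform of $\mathcal C_n$ has upper limit at most $\Xi_0+\log2$.*

*Proof.* We may assume that $q$ is a step path with positive increments. For fixed group sizes, the entries of $\sqrt n\,v$ lie in $\{-a,1/a\}$ for some $a>0$, and they sum to zero. Put

$$f_a(x)=\max(-ax,x/a),\qquad G(a,h)=\mathcal R_q[f_a(h+\omega)].$$

For every $h$, the transform of these contrasts is at most $\log2+G(a,h)-q(1)/2$. By the union rule and the inequality $|x|\le\log2\cosh x$, it suffices to show that $\min_hG(a,h)\le G(1,0)$. By symmetry, take $a<1$.

Derivatives of $\mathcal R_q$ are expectations for the chain started at $h$ whose $l$th Gaussian step is tilted by $e^{u_lY_l}$. Let $Y$ be its endpoint. At the unique minimizing $h$ we have $\mathbb P(Y>0)=a^2\,\mathbb P(Y<0)$, and therefore

$$\frac d{da}\min_hG(a,h)=\mathbb P(Y<0)\big(\mathbb E[-Y\mid Y<0]-\mathbb E[Y\mid Y>0]\big). \tag{12}$$

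The function $f_a$ is a multiple of $|x|$ plus a linear function. Completing the square at each step shows that the linear part only moves the starting point. So $Y$ has density $k(h',\cdot)$ for some $h'$, where the kernel satisfies $k(h',x)=k(-h',-x)$.

This kernel is a composition of Gaussian kernels and positive weights, so it is totally positive of order two. Hence $k(h',x)/k(h',-x)$ is monotone in $x$, and it equals one at zero. Since $\mathbb P(Y>0)<\mathbb P(Y<0)$, it is nonincreasing. The law of $Y$ given $Y>0$ is thus stochastically smaller than that of $-Y$ given $Y<0$. So (12) is nonnegative, and integrating up to $a=1$ proves the claim. ∎

Finally, we relate $F_n$ to $E_n$. Choose

$$\theta_j=\beta^2r_j^2\epsilon_j,\qquad\mathbf q=(\beta^2s+\iota,\iota,\dots,\iota),\qquad\hat F_n=F_n(\mathbf q)+\tfrac12\xi(\mathbf 1)+\tfrac12\beta^2s.$$

Let $P^0$ be counting measure on $A$. Removing $\iota$ changes $F_n$ by $O(1)$. Hence

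$$\beta E_n(A;s,r)-O(\log\beta)\le\hat F_n\le\beta E_n(A;s,r)+O(1). \tag{13}$$

The upper bound holds for any probability measures $P^1,\dots,P^d$. The lower bound holds for the uniform measures, by integrating over caps of radius $1/\beta$ around the maximizer.

## S4 Proof of Theorem 4

Weight $\mathcal C_n$ by $e^{h\sqrt n\,g_n\cdot v}$, with $h\ge0$. The resulting transform is $hn^{-1/2}$-Lipschitz in $g_n$. Almost surely, it is within $o(1)$ of its mean for a countable dense set of $(h,q)$. Averaging over $g_n$ adds $h^2$ to the path in $\mathcal R_q$. Let $G$ be standard normal. By Lemma 5, the transform of $A_n(m)$ has upper limit at most

$$\log2+\inf_{h\ge0}\{\mathbb E\phi_q(hG)-hm\}-q(1)/2. \tag{14}$$

For $m>\sqrt{2/\pi}$ and $q=0$, this is $-\infty$. So $A_n(m)$ is eventually empty.

Let $m_0\le m<\sqrt{2/\pi}$. At the optimal $h$, the variable $\psi=\phi_q'(hG)$ satisfies $\mathbb EG\psi=m$, and the infimum equals $-\mathbb E\phi_q^*(\psi)$. Since $|\psi|<1$,

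$$\mathbb E\psi^2-m^2=\mathbb E(\psi-mG)^2\ge\mathbb E(m_0|G|-1)_+^2>0.$$

Hence $m'=(1+\tau)m\le\|\psi\|_2<1$ for some $\tau>0$ depending only on $m_0$.

By (10), $(\phi_q^*)'$ is convex on $[0,1)$ and vanishes at zero. So $x\mapsto\phi_q^*(\sqrt x)$ is convex and increasing. Jensen's inequality gives $\mathbb E\phi_q^*(\psi)\ge\phi_q^*(m')$. The bound (14) is therefore at most

$$\Xi_{m'}(q)+\log2\qquad\text{for every }q. \tag{15}$$

It remains to turn (15) into an inequality between maxima. By Lemma 2 and (8), it suffices to show, for a block covariance and fixed $(s,r)$, that

$$\limsup E_n(A_n(m);s,r)\le\liminf E_n(S_n(m',\eta);s,r). \tag{16}$$

Fix $\beta$. Take $D$ large, with $\eta_D<\eta$ and all $\ell_jD$ integers. Apply (B) to products of the counting measure on $S_D(m',\eta_D)$ and of the uniform measures on the spheres of $\mathbb R^{\ell_jD}$. The first product is supported in $S_n(m',\eta)$. Discarding $O(1)$ rows and columns has no effect on the limits. By (13), we obtain $(\mathbf p_D,\mathbf q_D')$ with

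$$\beta\liminf E_n(S_n(m',\eta);s,r)+O(1)\ge\Psi_D(\mathbf q_D')+\tfrac12\langle\mathbf p_D,\mathbf q_D'-\mathbf q\rangle-\tfrac12\textstyle\int\xi(\mathbf p_D)+\frac12\xi(\mathbf 1)+\frac12\beta^2s, \tag{17}$$

where $O(1)$ is uniform in $D$ and $\beta$.

By Lemma 4 and (C), $\Psi_D$ converges to a concave function $\Psi$. Each component of $\mathbf q_D'=\mathbf q+\nabla\xi(\mathbf p_D)$ is $\iota$ plus a uniformly bounded path. Lemma 3 therefore gives a limit $(\mathbf p,\mathbf q')$ for which

$$\Psi(\cdot)\le\Psi(\mathbf q')-\tfrac12\langle\mathbf p,\cdot-\mathbf q'\rangle.$$

Now consider the model built on $A_n(m)$ and the full spheres. By (15), it satisfies the hypothesis of (A) with $S=\Psi(\mathbf q')+\frac12\langle\mathbf p,\mathbf q'\rangle+\log2$. So its $\hat F_n$ has upper limit at most $\log 2$ plus the limit of the right side of (17). With the lower bound in (13), this proves (16) up to $O(\beta^{-1}\log\beta)$. Let $\beta\to\infty$. ∎

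## S5 An upper bound for one Gaussian cluster

Fix a block covariance, and put

$$w_j=\ell_j\epsilon_j^2,\qquad R(x)=\sum_j\frac{w_jx}{1-\epsilon_jx},\qquad\kappa=\lim\kappa_n.$$

Equation (2) becomes $R'(1/\kappa)=\kappa^2$. Fix $\beta>1/\kappa$.

For the distribution function $\zeta$ of a probability measure on $[0,1]$, let $\chi(t)=\beta\int_t^1\zeta$. Given a positive continuous function $b$, run (9) on the clock $s(t)=\beta^2\int_0^tb$, with coefficient $\zeta(t)$ and terminal time $t=1$. From now on, all processes are indexed by $t$. With $\Gamma(t)=\mathbb EM_t^2$, we have

$$dM=\beta\sqrt b\,C\,dB,\qquad\Gamma'=\beta^2b\,\mathbb EC^2.$$

**Lemma 6.** *There are $\zeta$ and $t_*\ge1-1/(\kappa\beta)$ with the following properties. The measure $d\zeta$ has support $[0,t_*]$, and $\chi\le1/\kappa$. For $b=R'(\chi)$ and $t\le t_*$,*

$$\mathbb EM_t^2=t,\qquad\beta\,\mathbb EC_t=\chi(t).$$

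*Proof. Existence.* Set $b_\zeta=R'(\min(\chi,1/\kappa))$ and

$$\mathcal P_b(\zeta)=\Phi(0,0)-\frac{\beta^2}2\int_0^1t\,b\,\zeta\,dt.$$

This functional is jointly continuous in $(b,\zeta)$, and convex in $\zeta$ (Auffinger and Chen, 2015). The Kakutani–Fan–Glicksberg theorem gives a $\zeta$ that minimizes $\mathcal P_b$ for $b=b_\zeta$.

The first variation is $\frac{\beta^2}2\int b(\Gamma-t)\,\delta\zeta\,dt$ (Jagannath and Tobasco, 2017). So $d\zeta$ is supported on the minimizers of $t\mapsto\int_t^1b(x)(\Gamma(x)-x)\,dx$. Since $\Gamma(0)=0$ and $\Gamma(1)<1$, the point $1$ is not in the support, and

$$\Gamma(t)=t,\qquad\Gamma'(t)\le1\qquad\text{on the support}. \tag{18}$$

*The origin.* Suppose that the support begins at $t_0>0$. On $[0,t_0)$ we have $\zeta=0$ and $b$ is constant, so $\Gamma'$ is strictly increasing. Then $\Gamma'(t_0)\le1$ forces $\Gamma(t_0)<t_0$, contradicting (18). So zero belongs to the support.

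The equation for $C$ gives $\mathbb EC_t=1-\Gamma(1)+\int_t^1\zeta\,d\Gamma$. For $t$ in the support, integration by parts and (18) reduce this to $\int_t^1\zeta$. Thus $\beta\,\mathbb EC_t=\chi(t)$ there.

At $t=0$, the variable $C_0$ is deterministic, so (18) gives $b(0)\chi(0)^2\le1$. This forces $\chi(0)\le1/\kappa$. Hence $b=R'(\chi)$ everywhere.

*No gaps.* Suppose that $(t_1,t_2)$ is a gap between two support points. By (18), $\Gamma'$ has average one on it and is at most one at both ends. So $\log\Gamma'$ has an interior maximum.

On the gap, $\zeta$ is a positive constant and $\chi$ is affine and decreasing. Thus $b'\le0$. Cauchy–Schwarz gives $R'R'''\ge\frac32(R'')^2$, and therefore $bb''\ge\frac32(b')^2$.

At the maximum, $(\log\Gamma')'=b'/b+2\beta^2bf=0$, so $f\ge0$. By (11),

$$(\log\Gamma')''=\frac{b''}b-\Big(\frac{b'}b\Big)^2+2\beta^2b'f+2\beta^4b^2\frac{df}{ds}>\frac{b''}b-\frac32\Big(\frac{b'}b\Big)^2\ge0.$$

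This is impossible at a maximum. So the support is an interval $[0,t_*]$, and $\beta(1-t_*)=\chi(t_*)\le1/\kappa$. ∎

**Lemma 7.** *With $\chi$ as in Lemma 6,*

$$\limsup W_n(\Sigma)\le\int_0^{t_*}\big(R(\chi)+\chi R'(\chi)\big)\,dt+O(\beta^{-1}\log\beta).$$

*Proof.* Let $p^0$ be the quantile function of $d\zeta$, and let $\bar q=s\circ p^0$. The derivative formula in the proof of Lemma 4 extends to $\bar q$ by approximation. It gives $-2\nabla\Xi_0(\bar q)=\Gamma\circ p^0=p^0$. By concavity, $\Xi_0(q)\le S_0-\frac12\langle p^0,q\rangle$ for all $q$, where

$$S_0=\Xi_0(\bar q)+\tfrac12\langle p^0,\bar q\rangle=\Phi(0,0)-\frac\beta2\int b\chi-\frac{\beta^2}2\int tb\zeta.$$

Itô's formula gives

$$\Phi(0,0)=\mathbb E\log2\cosh Y_1-\frac{\beta^2}2\int b\zeta\Gamma,\qquad\mathbb EY_1M_1=\beta^2\int b(\zeta\Gamma+\mathbb EC).$$

Use $\log2\cosh x\le\log2+x\tanh x$, and apply Lemma 6 on $[0,t_*]$. The interval $[t_*,1]$ has length $O(1/\beta)$, and on it both $|\Gamma-t|$ and $\mathbb EC$ are $O(1/\beta)$. We obtain

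$$S_0\le\frac\beta2\int\chi R'(\chi)+O(1).$$

Let $\Psi^j$ be the limiting transform of the $j$th sphere. Lemma 3 gives it a tangent plane at $\theta_jp^0+\iota$. Apply (A) with these planes and Lemma 5. The terms $\theta_j\langle p^0,p^j\rangle$ cancel, and (13) yields

$$\beta\limsup E_n(\mathcal C_n;0,r)\le S_0+\sum_j\big(\Psi^j(\theta_jp^0)+\theta_j/2\big)+O(\log\beta).$$

The $j$th summand is the limiting value of $n^{-1}\mathcal R$ for the sphere, run over $t\in[0,1]$ with variance $\theta_j\,dt$ and level $\zeta(t)$.

To bound it, replace the uniform point of the sphere by $G/\sqrt{n\beta r_j^2}$, where $G$ is standard Gaussian in $\mathbb R^{L_j}$. The spherical integral increases with the radius, and $\mathbb P(|G|^2\ge n\beta r_j^2)\ge e^{-n\beta r_j^2/2}$. So the replacement lowers the value by at most $\beta r_j^2/2$.

For the Gaussian measure, the recursion has variance $\beta\epsilon_j\,dt$ and terminal value $x^2/2$ in each coordinate. Its solution is quadratic in $x$, with second derivative $(1-\epsilon_j\chi(t))^{-1}$. Hence

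$$\Psi^j(\theta_jp^0)+\frac{\theta_j}2\le\frac{\beta r_j^2}2+\frac{\beta\ell_j\epsilon_j}2\int_0^1\frac{dt}{1-\epsilon_j\chi}.$$

Insert these bounds into (8), and use $\sum_j\ell_j\epsilon_j\big((1-\epsilon_j\chi)^{-1}-1\big)=R(\chi)$. ∎

## S6 Proof of Theorem 3

We construct a good split from orthogonal increments. This idea comes from Subag (2021) and Montanari (2019), and Montanari and Zhou (2024) use it for rectangular matrices.

Consider independent standard normal variables $g_0$ and $g_{jk}$, for $j\le d$ and finitely many $k\ge1$, together with an independent auxiliary variable $U$. Let $e_1,e_2,\dots$ be orthonormal in $L^2$, with $e_k$ a function of $U$, $g_0$ and $(g_{jl})_{l<k}$. For $\lambda\ge0$ and $F\in L^2$, define

$$\mathcal Q(F)=\lambda(\mathbb EFg_0)^2+\sum_{j,k}\Big(2\sqrt{w_j}\;\mathbb EFe_k\;\mathbb EFg_{jk}+\epsilon_j(\mathbb EFg_{jk})^2\Big).$$

**Lemma 8.** *Suppose that $F=\pm1$ and $\mathbb EF=0$. A sample from $N(0,\Sigma\oplus\lambda)$ can be coupled with an asymptotically balanced contrast $v$ so that $v^\top Jv\to\mathcal Q(F)$ in probability.*

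*Proof.* Take $n$ independent copies of all the variables, and write the resulting vectors in bold. Let $\hat e_k$ be the Gram–Schmidt orthonormalization of the $\mathbf e_k$. Let $P_k$ project onto the orthogonal complement of $\hat e_1,\dots,\hat e_k$, and let $P$ be the last of these projections.

Put $h_{jk}=\rho_{jk}\hat e_k+P_k\mathbf g_{jk}$, where the $\rho_{jk}^2$ are independent chi-square variables with $L_j-k+1$ degrees of freedom. Let $\tilde G_j$ be independent Wishart matrices with the remaining degrees of freedom, and set

$$G_j=\sum_kh_{jk}h_{jk}^\top+P\tilde G_jP.$$

Each $\hat e_k$ is determined before step $k$. Applying Bartlett's decomposition conditionally at each step shows that the $G_j$ are independent Wishart matrices with $L_j$ degrees of freedom, independent of $\mathbf g_0$. So $\lambda\mathbf g_0\mathbf g_0^\top+\sum_j\epsilon_jG_j$ has the law of $XX^\top$.

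For $x=\mathbf F/\sqrt n$, the law of large numbers gives

$$\frac{x^\top G_jx}n\to\sum_k\big(\sqrt{\ell_j}\,\mathbb EFe_k+\mathbb EFg_{jk}\big)^2+\ell_j\Big(1-\sum_k(\mathbb EFe_k)^2\Big).$$

Thus $x^\top Jx\to\mathcal Q(F)$. Since $\mathbb EF=0$, the vector $x$ is within $o_P(1)$ of its contrast. ∎

**Proof of Theorem 3.** By Lemma 2, it suffices to treat block covariances with $\kappa<1$, provided that the gain depends only on $\kappa$ and decreases in it. Take $\lambda=1$. Since $\epsilon_j\le1$ and $\sum_jw_j\le1$, we have $|\mathcal Q(F)|\le3\|F\|_2^2$.

*First stage.* Put $a_j=\sqrt{w_j}/(1-\epsilon_j)$ and $\varrho^2=\sum_ja_j^2=R'(1)<1$. Let

$$e_1=g_0,\qquad e_{k+1}=\varrho^{-1}\sum_ja_jg_{jk}\quad(k\le k_0).$$

Let $G$ be the standard normal variable proportional to $\sum_{k\le k_0}\varrho^{k-1}e_k$. Denote by $\mathcal Q_1$ the part of $\mathcal Q$ involving $g_0$ and the steps $k\le k_0$. As $k_0\to\infty$,

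$$\mathcal Q_1(G)\to1-\varrho^2+\sum_j(2\sqrt{w_j}\,a_j+\epsilon_ja_j^2)=1+R(1).$$

Let $M$ be the martingale of Lemma 6, with $\beta$ large, and fix $t_1\le1/4$. Write $c(t)=\Phi_{xx}(t,0)$. On $[0,t_1]$ we have $\beta^2b\,\mathbb EC^2=1$, so (10) gives $\beta^2bc^2\le4$. Using (10) again,

$$\mathbb E\Big(M_{t_1}-\int_0^{t_1}\beta\sqrt b\,c\,dB\Big)^2\le\int_0^{t_1}4t\,dt=2t_1^2.$$

The stochastic integral is Gaussian, and $\mathbb EM_{t_1}^2=t_1$. So the law of $M_{t_1}$ is within quadratic Wasserstein distance $3t_1$ of $N(0,t_1)$.

Let $N$ be the increasing function of $G$ that has the law of $M_{t_1}$. Then $\|N-\sqrt{t_1}\,G\|_2\le3t_1$, and

$$\mathcal Q_1(N)\ge t_1\mathcal Q_1(G)-18\,t_1^{3/2}.$$

*Second stage.* Restart the diffusion $M$ from $N$ at time $t_1$, which preserves its law. Divide $[t_1,t_*]$ into cells $[t_i,t_{i+1}]$ of length $\Delta$. On cell $i$, take the Brownian increment to be $\sqrt\Delta\sum_ja_j(t_i)g_{j,k_0+i}$, where

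$$a_j(t)=\frac{\sqrt{w_j/b(t)}}{1-\epsilon_j\chi(t)},\qquad\sum_ja_j(t)^2=1.$$

Fill in the Brownian bridges using $U$. Put $e_{k_0+i+1}=(M_{t_{i+1}}-M_{t_i})/\sqrt\Delta$. These martingale increments have norm one, and they are orthogonal to all earlier $e_k$. Finally, use a further independent part of $U$ to draw $F=\pm1$ with conditional mean $M_{t_*}$.

By the martingale property, $\mathbb EF=0$ and $\mathcal Q_1(F)=\mathcal Q_1(N)$. For $i\ge2$, Lemma 6 gives

$$\mathbb EFe_{k_0+i}=\sqrt\Delta,\qquad\mathbb EFg_{j,k_0+i}=\sqrt\Delta\Big(\frac{\sqrt{w_j}\,\chi(t_i)}{1-\epsilon_j\chi(t_i)}+o(1)\Big).$$

As $\Delta\to0$, the second stage therefore contributes $I=\int_{t_1}^{t_*}(R(\chi)+\chi R'(\chi))\,dt$. Lemma 8 and (3) yield

$$\liminf W_n(\Sigma\oplus1)\ge t_1(1+R(1))-18\,t_1^{3/2}+I.$$

*Comparison.* Since $\chi\le1/\kappa$, Lemma 7 gives

$$\limsup W_n(\Sigma)\le t_1\big(R(1/\kappa)+\kappa\big)+I+O(\beta^{-1}\log\beta).$$

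Moreover, $R'\le\kappa^2$ on $[1,1/\kappa]$, so

$$1+R(1)-\kappa-R(1/\kappa)=\int_1^{1/\kappa}\big(x^{-2}-R'(x)\big)\,dx\ge(1-\kappa)^2.$$

Subtract the two bounds, let $\beta\to\infty$, and take $\sqrt{t_1}=(1-\kappa)^2/27$. The gain is at least $3^{-7}(1-\kappa)^6$. ∎

**The bound in Section 3.3.** Take $d=1$, $\epsilon_1=1$, $w_1=\ell$ and $\lambda=0$. Let the $g_{1k}$ be the normalized increments of a Brownian motion on $[0,1]$, and let $F=\operatorname{sign}B_1$. Take $e_1=1$, and let $e_{k+1}$ be the normalized $k$th increment of $\mathbb E[F\mid B_t]$. This martingale has second moment $\frac2\pi\arcsin t$, and $\mathbb EFB_t=t\sqrt{2/\pi}$. As the mesh tends to zero,

$$\mathcal Q(F)\to\frac{4\sqrt\ell}\pi\int_0^1(1-t^2)^{-1/4}dt+\frac2\pi\ge1.525\sqrt\ell+\frac2\pi.$$

An asymptotically balanced partition has null variance $\operatorname{Var}B_n\sim8L/n^2$. Since $B_n=2v^\top Jv+o_P(1)$, Lemma 8 gives the stated bound.
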